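# Multi-access Coded Caching without a Server: The Optimal Rate under Consecutive Cyclic Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers the cyclic multi-access caching system with $K$ users, access degree $L$ and $N\ge K$ files, when the server takes no part in the delivery. The messages are broadcast either by the users or by the cache-nodes, and each sender encodes only the cached content available to it. Under the consecutive cyclic placement of Wang, Cheng and Wu, where each user retrieves $t$ of the $K$ subfiles, we determine the exact optimal rate of both models. The converse holds for linear and nonlinear delivery, and it is attained by a linear scheme with subpacketization less than $K^2$. When the users transmit, coding saves $(t-1)\log_2(K/t)+O(t)$ files over uncoded delivery, whereas for $t\le(K+1)/2$ a placement delivery array saves at most $t-1$. For transmitting users and $2\le L<K$, we also show that at the smallest feasible memory size this rate is optimal among all uncoded placements, and among all placements as $N\to\infty$. When moreover $L\ge K/2$, we obtain the whole memory-rate tradeoff under uncoded placement.

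## I. Introduction

Coded caching [1] stores parts of a library near the users before their requests are known, so that one coded message can later serve several of them. In the multi-access system of [2], the caches belong to access points on a ring, and each user reads $L$ neighbouring caches. For this system Wang, Cheng and Wu [3] introduced the *consecutive cyclic placement*, which cuts each file into only $K$ subfiles and gives each user a cyclic interval of them. They bounded the rate of every placement delivery array (PDA) [4] under this placement and constructed PDAs that meet or nearly meet the bound.

Those schemes need a server, which can combine subfiles from anywhere on the ring. Under the consecutive cyclic placement, a user or a cache-node can only combine subfiles that are close to each other. We ask what rate is possible when these local senders have to carry out the delivery alone, and we answer the question exactly.

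*Notations:*

- $[a:b]=\{a,a+1,\ldots,b\}$ and $(a)^+=\max\{a,0\}$.
- $\langle a\rangle_T$ is the element of $[1:T]$ congruent to $a$ modulo $T$.
- $\mathbb 1[\cdot]$ is the indicator of a condition.
- The subscripts of users, cache-nodes, requests and subfiles are read modulo $K$.

### A. Serverless multi-access caching system

A $(K,L,M,N)$ system has $N$ independent uniform files $W_1,\ldots,W_N$ of unit size, $K$ cache-nodes $C_1,\ldots,C_K$ of size $M$, and $K$ users. User $U_k$ reads $C_k,\ldots,C_{k+L-1}$ at no cost. We assume $N\ge K$ throughout. A scheme has two phases.

- **Placement phase:** Each cache-node stores a function of the library, chosen before the requests are known. The placement is *uncoded* if file bits are stored directly.
- **Delivery phase:** User $U_k$ requests $W_{d_k}$, and the request vector $\mathbf d$ is made public. In *user delivery*, each user broadcasts a function of $\mathbf d$ and of the $L$ caches that it reads. In *node delivery*, each cache-node broadcasts a function of $\mathbf d$ and of its own content. Each user hears all the messages and must recover its file without error.

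As in the device-to-device (D2D) model of [5], a sender does not re-encode messages that it has received. The *rate* is the total size of the messages for the worst $\mathbf d$. Optimal rates are infima over the file size. Every file must be recoverable from the caches, so $M\ge N/K$ is necessary.

### B. Previous Results

With a server, Reddy and Karamchandani [6] gave a converse under uncoded placement for $L\ge K/2$. Wan, Wei, Cheng and Caire [7] recently found the optimal rate under the cyclically $L$-separated placement. At $M=N/K$ that placement coincides with the consecutive cyclic one, and the optimal rate is

$$R_{\rm server}=\frac{(K-L)(K-L+1)}{2K}.\tag{1}$$

Their scheme has the server form linear combinations of subfiles requested by all the users.

Without a server, dedicated caches ($L=1$) were studied in [5]. The optimal rate for uncoded placement and one-shot delivery was found in [8], and the D2D placement delivery array (DPDA) was introduced in [9]. The closest work to ours is [10], which considers user delivery in the cyclic multi-access system and obtains a scheme by transforming a PDA. Other access topologies are treated with DPDAs in [11]. These multi-access schemes are one-shot, and we know of no matching converse for them.

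Cyclic side information also appears in embedded index coding [12], where the scheme lets a user decode any of the common messages that it lacks, in some cases through a chain of XORs. It appears as well in distributed computing on a ring with limited broadcast distance [13]. Neither result gives the rate considered here.

### C. Contributions

- We find the optimal rate of user delivery and of node delivery under the consecutive cyclic placement (Theorem 1). The converse is a doubling recursion, which produces a logarithmic term in the rate.
- We attain this rate by a linear scheme with subpacketization less than $K^2$. One-shot arrays cannot do so in general. For user delivery with $t=K/2$ they lose a factor of at least $1+\sqrt3/2\approx1.87$ as $K\to\infty$ (Corollary 1 and Proposition 1).
- For user delivery we remove the restriction to this placement in two regimes (Theorem 2). One is $M=N/K$, for uncoded placements and, as $N\to\infty$, for all placements. The other is $L\ge K/2$, for uncoded placements and every feasible memory size.

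Section II recalls the placement and the DPDA. Section III states the results and compares them with earlier ones. Section IV gives the scheme and proves the theorems. Section V concludes, and the Appendices contain the remaining proofs.

## II. Consecutive cyclic placement and D2D placement delivery array

**Definition 1** ([3])**:** Let $M=\gamma N/K$ with $\gamma\in[1:\lfloor K/L\rfloor]$. In the *consecutive cyclic placement*, each file $W_i$ is cut into equal subfiles $W_{i,1},\ldots,W_{i,K}$. Cache-node $C_k$ stores the subfiles of all files with indices $k+1-L,\ k+1-2L,\ldots,\ k+1-\gamma L$.

Put $t=\gamma L$ and $q=K-t$. User $U_k$ retrieves the indices $[k-t+1:k]$ and misses $[k+1:k+q]$. Index $j$ is missed by the users $[j-q:j-1]$. Uncoded delivery has rate $q$.

To treat the two delivery models together, let

$$(\lambda,T)=\begin{cases}(1,\ t-1)&\text{for user delivery},\\ (L,\ \gamma-1)&\text{for node delivery}.\end{cases}\tag{2}$$

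In both cases $\lambda(T+1)=t$, and the $K$ senders can be numbered so that sender $c$ holds the indices

$$\mathcal S_c=\{c,\ c+\lambda,\ldots,\ c+T\lambda\}.$$

We assume $q\ge1$ and $T\ge1$. Otherwise either nothing is missing or each sender holds a single index.

**Definition 2** ([4], [9])**:** Consider an $F\times K$ array whose rows are packets and whose columns are users, with a star where the user retrieves the packet and an integer elsewhere. It is a *DPDA* if the following hold.

1. Whenever two distinct entries $(j,k)$ and $(j',k')$ carry the same integer, $(j,k')$ and $(j',k)$ are stars.
2. For each integer, some user has stars in all the rows containing that integer.

That user broadcasts the XOR of the requested packets marked by the integer. A DPDA with $S$ distinct integers therefore has rate $S/F$.

## III. Main results

Let $\mathcal P$ consist of the pairs $(0,v)$ with $v\in[T+1:3T-1]$ and the pairs $(r,v)$ with $r\ge1$ and $v\in[2T:3T-1]$, where $r$ is an integer.

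**Theorem 1:** For a $(K,L,M,N)$ system with $N\ge K$ under the consecutive cyclic placement, let $(\lambda,T)$ be given by (2), with $T\ge1$ and $t<K$. The optimal rate of serverless delivery is

$$R^*=\max_{(r,v)\in\mathcal P}\left\{K-\frac{TK}{2^rv}-\lambda\left(rT+\frac{v+1}{2}-\frac{T(T+1)}{2v}\right)\right\}.\tag{3}$$

It is achieved by a linear scheme over any finite field with at least $T+2$ elements, with subpacketization less than $K^2/\lambda$.

The next theorem allows other placements.

**Theorem 2:** Consider user delivery with $2\le L<K\le N$, and let $R_1^*$ be the value of (3) for $(\lambda,T)=(1,L-1)$.

1. At $M=N/K$, the optimal rate over all uncoded placements is $R_1^*$.
2. At $M=N/K$, the optimal rate over all placements, coded or not, lies between $\left(1-\frac{K(K-L)}{N}\right)R_1^*$ and $R_1^*$.
3. If $L\ge K/2$, the optimal rate over all uncoded placements is $\left(2-\frac{KM}{N}\right)^+R_1^*$ for every $M\ge N/K$.

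Both theorems are proved in Section IV-C. The following two statements, proved in Appendix D, describe the size of $R^*$ and the limits of one-shot arrays.

**Corollary 1:** Under the assumptions of Theorem 1, the following hold.

1. In both delivery models, $\left|K-R^*-(t-\lambda)\log_2(K/t)\right|\le3t$.
2. For user delivery with $t=2$, $R^*=K-\min_{r\ge1}(r+K/2^r)$. This equals $K-\log_2K-1$ when $K$ is a power of two.
3. For user delivery with $K\to\infty$ and $t/K\to\tau\in(1/5,1)$, we have $R^*/K\to1-\sqrt{\tau(2-\tau)}$.

**Proposition 1:** If $2\le t\le(K+1)/2$, every DPDA under the consecutive cyclic placement has rate at least $\max\{q/2,\ q-(t-1)\}$, however finely the subfiles are divided.

**Remark 1:** For $\gamma\ge2$, Theorem 1 concerns the given placement, and other placements can be better. For example, when $L=1$ the scheme of [5] has rate $q/t$, which is the term $(r,v)=(0,t)$ of (3).

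We now compare these results with earlier ones.

- *Comparison to one-shot schemes [9], [10]:* At $M=N/K$, a placement array stores each packet exactly once, so it is the consecutive cyclic placement up to relabeling. Proposition 1 then applies to every DPDA-based scheme with $2\le L\le(K+1)/2$. The ratio between the optimal saving $q-R^*$ and the saving of such a scheme is unbounded as $K/L\to\infty$. For $L=K/2$, a DPDA has rate at least $K/4$, while $R^*\sim(1-\sqrt3/2)K\approx0.134K$.

- *Comparison to server-based schemes [3], [7]:* For $L=K/2$ and $M=N/K$, the rate (1) is asymptotic to $0.125K$, so replacing the server by the users costs only about $7\%$. The serverless rate can even be below the bound of [3, Theorem 1] for every PDA *with* a server, as the last row of the table shows.

- *Numerical comparison:* The table lists rates for $\gamma=1$. The columns "DPDA" and "$R^*$" are for user delivery.

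| $(K,L)$ | Uncoded | DPDA | $R^*$ | PDA with server [3] | Optimum with server [7] |
|---|---|---|---|---|---|
| $(8,2)$ | $6$ | $\ge5$ | $4$ | $\ge3$ | $21/8$ |
| $(64,2)$ | $62$ | $\ge61$ | $57$ | $\ge31$ | $1953/64$ |
| $(20,4)$ | $16$ | $\ge13$ | $67/7$ | $\ge8$ | $34/5$ |
| $(20,10)$ | $10$ | $\ge5$ | $49/16$ | $\ge10/3$ | $11/4$ |

## IV. The proposed scheme in Theorem 1

### A. An example and the choice of parameters

**Example 1:** Consider user delivery with $K=8$, $L=2$ and $\gamma=1$. For $h\in[1:6]$, let $a_{j,h}=W_{d_{j-h},j}$ be the subfile with index $j$ that $U_{j-h}$ needs. User $U_{j+1}$ holds the indices $j$ and $j+1$, and sends

$$a_{j,6}\oplus a_{j+1,1},\qquad a_{j,4}\oplus a_{j+1,5},\qquad a_{j,5}\oplus a_{j+1,2},\qquad a_{j,2}\oplus a_{j+1,3}.$$

The first XOR is decoded directly by $U_{j+2}$ and $U_j$. The other XORs, taken from three successive senders, link the chain

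$$a_{j,4}\ -\ a_{j+1,5}\ -\ a_{j+2,2}\ -\ a_{j+3,3}.$$

User $U_j$ knows the first term and needs the last two. User $U_{j+4}$ knows the last term and needs the first two. Each of them unwinds the chain from its own end. The rate is $32/8=4$, whereas a DPDA needs at least $5$.

The messages leave one degree of freedom in each pair and in each chain, since the same symbol can be added to all of its terms. This does no harm. A user who knows one term removes the ambiguity, and a user who knows no term needs none of them. The general scheme is designed by choosing such harmless ambiguities, which we call *generators*, and letting each sender transmit everything else that it holds. The pair and the chain above are generators of degrees $1$ and $3$.

The degrees used in general form the smallest set $\mathcal E$ that contains $[1:2T-1]$ and contains $2e+T$ whenever it contains $e\ge T$. Equivalently,

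$$\mathcal E=\{2^rv-T:(r,v)\in\mathcal P\},$$

and the pair $(r,v)$ is determined by the degree. For $T=1$ we have $\mathcal E=\{1,3,7,15,\ldots\}$.

Let $n$ be the least element of $\mathcal E$ with $\lambda\sum_{e\in\mathcal E,\,e\le n}(e+T)\ge Tq$. Put $x_e=1$ for $e\in\mathcal E$ with $e<n$, and $x_e=0$ for all other $e\ne n$. Choose $x_n\in(0,1]$ so that

$$\lambda\sum_ex_e(e+T)=Tq.\tag{4}$$

Let $\mu=n+T$, so that every $\lambda\mu x_e$ is an integer. Finally, define

$$G(m)=\sum_{e\in\mathcal E}(m-e)^+.$$

**Lemma 1:** The following hold.

1. $G(m)=\binom m2$ for $m\le2T-1$, and $G(2m+T)=2G(m)+T(2m+T-1)$ for $m\ge T$.
2. $\lambda(n-1)<q$, and hence $\lambda\mu<K$.
3. The quantity in (3) satisfies $R^*=q-\lambda\sum_ex_e=\dfrac{nq-\lambda G(n)}{n+T}$.

*Proof.* 1) The first formula is immediate. The elements of $\mathcal E$ above $2T-1$ are the numbers $2e+T$ with $e\in\mathcal E$ and $e\ge T$. Hence, for $m\ge T$,

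$$G(2m+T)=\sum_{e=1}^{2T-1}(2m+T-e)+2\Big(G(m)-\sum_{e=1}^{T-1}(m-e)\Big),$$

which simplifies to the second formula.

2) Let $\Sigma(m)=\sum_{e\in\mathcal E,\,e<m}(e+T)$. Clearly $\Sigma(m)\ge T(m-1)$ for $m\le2T-1$. Splitting the sum as in 1) gives $\Sigma(2m+T)=2\Sigma(m)+T(T+1)$ for $m\ge T$. By induction, $\Sigma(m)\ge T(m-1)$ for all $m\in\mathcal E$. The minimality of $n$ now gives $Tq>\lambda\Sigma(n)\ge\lambda T(n-1)$. Adding $\lambda(T+1)=t$ to $\lambda(n-1)<q$ gives $\lambda\mu<K$.

3) By (4), for every $m$,

$$(m+T)\Big(q-\lambda\sum_ex_e\Big)=mq-\lambda\sum_ex_e(m-e)\ge mq-\lambda G(m),$$

with equality at $m=n$. So $q-\lambda\sum_ex_e$ is the maximum over $m\in\mathcal E$ of

$$\frac{mq-\lambda G(m)}{m+T}=q-\frac{TK}{m+T}-\lambda\phi(m),\qquad\text{where }\phi(m)=\frac{G(m)-T(T+1)}{m+T}.$$

By 1), $\phi(2m+T)=\phi(m)+T$ for $m\ge T$, and $\phi(v-T)=\frac{v-2T-1}{2}-\frac{T(T+1)}{2v}$ for $v\in[T+1:3T-1]$. Substituting $m+T=2^rv$ and $q=K-\lambda(T+1)$ gives (3). ∎

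### B. The general construction

Divide each subfile into $\mu$ packets over a field $\mathbb F$. All coding is done symbol by symbol.

We unroll the ring onto $\mathbb Z$. For a position $j\in\mathbb Z$, let $V_j$ be the $q\mu$-dimensional space with coordinates $(k,i)\in[j-q:j-1]\times[1:\mu]$. Coordinate $(k,i)$ *belongs to user $k$* and stands for the $i$-th packet of $W_{d_k,j}$. Shifting $j$ and $k$ by $K$ gives the same packet. For $P\subset\mathbb Z$, write $V_P=\bigoplus_{j\in P}V_j$.

A *generator* of degree $e$ with start $j$ and end $j+e\lambda$ is a vector in $V_P$, where $P=\{j,j+\lambda,\ldots,j+e\lambda\}$, in which all coordinates belonging to the users

$$k\in[j+e\lambda-q:\ j-1]\tag{5}$$

are zero. These are the users who miss every position of $P$. The generator *meets* a set if $P$ does. Let

$$\mathcal B_c=\mathcal S_c\cap\mathcal S_{c+\lambda}=\{c+\lambda,\ldots,c+T\lambda\}.$$

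**Lemma 2:** If $|\mathbb F|\ge T+2$, one can choose $\lambda\mu x_e$ generators of degree $e$ at each start $j\in\mathbb Z$, invariantly under the shift by $K$, so that the following hold.

- **G1:** For every $c$, the generators meeting $\mathcal B_c$ restrict to a basis of $V_{\mathcal B_c}$.
- **G2:** For every $j$, the components in $V_j$ of the generators starting at $j$ are linearly independent. The same holds for the generators ending at $j$.

The proof is in Appendix B. Condition G2 is the familiar property of a minimal basis of a convolutional code [14]. Condition G1 ensures that membership in the code can be tested by the local senders.

**Construction 1:** Fix generators as in Lemma 2. Sender $c$ takes a basis of the linear forms on $V_{\mathcal S_c}$ that vanish on the restrictions of all generators. It broadcasts the values of these forms on the requested packets with indices in $\mathcal S_c$.

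**Lemma 3:** Construction 1 has rate $R^*$, and every user recovers its file.

*Proof.* A generator meeting $\mathcal S_c$ either meets $\mathcal B_c$ or ends at $c$. By G1 and G2, the restrictions of these generators to $\mathcal S_c$ are linearly independent, and there are $Tq\mu+\lambda\mu\sum_ex_e$ of them. So sender $c$ transmits

$$(T+1)q\mu-Tq\mu-\lambda\mu\sum_ex_e=\mu R^*$$

packets. There are $K$ senders and $K\mu$ packets per file, so the rate is $R^*$.

Fix a user $U_k$ and let $P=[k+1:k+q]$. The user can subtract the contribution of every index that it retrieves. By linearity, it suffices to prove the following: if data $z\in V_P$, with all other subfiles zero, makes every message zero, then the coordinates of $z$ belonging to user $k$ are zero.

Extend $z$ by zero to all of $\mathbb Z$. Since $\mathcal S_c$ has diameter $T\lambda<t$, it meets at most one translate of $P$ by a multiple of $K$. Thus, for every $c\in\mathbb Z$, the restriction of $z$ to $\mathcal S_c$ is either zero or the vector encoded by sender $c$ modulo $K$. In both cases it is a unique linear combination of the restricted generators meeting $\mathcal S_c$.

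A generator meeting both $\mathcal S_c$ and $\mathcal S_{c+\lambda}$ meets $\mathcal B_c$. By G1, its coefficients in the two combinations agree. Each generator therefore has a single coefficient, and $z$ is the corresponding combination of generators. Only finitely many coefficients are nonzero, since $z$ vanishes on all but finitely many $\mathcal S_c$.

Among the generators with nonzero coefficient, let $j$ be the smallest start. By G2, the component of $z$ in $V_j$ is nonzero, so $j\ge k+1$. In the same way, the largest end is at most $k+q$. Hence $k$ lies in the interval (5) of every generator that occurs, and all coordinates of $z$ belonging to user $k$ vanish. ∎

### C. Proof of Theorems 1 and 2

All the converse statements follow from one lemma. Call $Y_0,Y_1,\ldots,Y_K$ a *cyclic decomposition* of a scheme if the following hold.

- They are mutually independent functions of the library, and together they determine it.
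- The cached content read by $U_k$ is a function of $Y_0$ and $(Y_j)_{j\in[k-t+1:k]}$.
- The content available to sender $c$ is a function of $Y_0$ and $(Y_j)_{j\in\mathcal S_c}$.

The nonzero indices are read modulo $K$. For a set $P$ of such indices, let $Y_{\bar P}$ consist of $Y_0$ and all $Y_j$ with $j\notin P$. An *$m$-progression* is a set $\{j,j+\lambda,\ldots,j+(m-1)\lambda\}$ with $m\le n$. Let $f(m,u)$ be the average of $H(W_{\mathcal N}\mid Y_{\bar P})$ over the $K$ choices of an $m$-progression $P$ and all sets $\mathcal N$ of $u$ files.

**Lemma 4:** Suppose that a scheme of rate $R$ has a cyclic decomposition such that, for some $\sigma\ge0$,

$$f(m,u)-f(m,u')\ge\frac{\sigma m(u-u')}{K}\qquad\text{for }1\le m\le n,\quad0\le u'\le u\le q.\tag{6}$$

Then $R\ge\sigma R^*$.

The proof is in Appendix A.

*Proof of Theorem 1.* Lemmas 2 and 3 give a scheme of rate $R^*$. Its subpacketization is $K\mu<K^2/\lambda$ by Lemma 1. For the converse, let $Y_0$ be constant and let $Y_j$ consist of the $j$-th subfiles of all files. Then $f(m,u)=mu/K$, and Lemma 4 applies with $\sigma=1$. ∎

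*Proof of Theorem 2.* Theorem 1 achieves $R_1^*$ at $M=N/K$. If $L\ge K/2$, storing the $j$-th subfiles in both $C_j$ and $C_{j+\lfloor K/2\rfloor}$ achieves rate zero at $M=2N/K$. Memory sharing gives the remaining upper bounds. For the lower bounds, we use Lemma 4 with $t=L$ and $\lambda=1$.

In an uncoded placement, every bit must be stored somewhere. Hence the bits stored exactly once have total size $\sigma N$ with $\sigma\ge2-KM/N$. Let $Y_j$ consist of the bits stored only in $C_{j+L-1}$, and let $Y_0$ consist of the bits stored more than once. This is a cyclic decomposition with $f(m,u)=\sigma mu/K$, which proves 1) and 3).

For an arbitrary placement at $M=N/K$, the $K$ caches determine the library, which has entropy $N$. They must therefore be independent, each with entropy $N/K$. Let $Y_j$ be the content of $C_{j+L-1}$, and let $Y_0$ be constant. Then $f(m,N)=mN/K$ and $f(m,u')\le u'$. By submodularity of entropy, $f(m,\cdot)$ is concave and nondecreasing; the same kind of averaging over files is used in [15]. For $u'\le u\le q$ we obtain

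$$f(m,u)-f(m,u')\ge(u-u')\,\frac{f(m,N)-f(m,u')}{N-u'}\ge\frac{m(u-u')}{K}\Big(1-\frac{Kq}{N}\Big).$$

So (6) holds with $\sigma=(1-Kq/N)^+$, which proves 2). ∎

## V. Conclusion

We determined the optimal rate of serverless delivery under the consecutive cyclic placement, for transmitting users and for transmitting cache-nodes. The optimal scheme couples the messages of many local senders, which yields a logarithmic saving that one-shot arrays miss. For user delivery at $M=N/K$, the placement is itself optimal among uncoded placements, and asymptotically in $N$ among all placements. We have not treated the converse for $N<K$, senders that relay what they have heard, or delivery shared between a server and local senders.

## Appendix A: Proof of Lemma 4

Let $X=(X_1,\ldots,X_K)$ be the messages. Let $y_m$ be the average of $H(X\mid Y_{\bar P})$ over all $m$-progressions $P$ and all request vectors with distinct entries. By Lemma 1, $u_m=q-\lambda(m-1)\ge1$ for $m\le n$. Put

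$$\eta_m=y_m-f(m,u_m).$$

Fix an $m$-progression $P$. The $u_m$ users in (5), with $e=m-1$, miss all of $P$. So the set $W_{\mathcal N}$ of files that they request is a function of $(X,Y_{\bar P})$. For every $Q\subseteq P$ it follows that

$$H(X\mid Y_{\bar Q})-H(W_{\mathcal N}\mid Y_{\bar Q})=H(X\mid Y_{\bar Q},W_{\mathcal N}).$$

The right side is nonnegative and nondecreasing in $Q$. Thus $\eta_m\ge0$, and

$$H(X\mid Y_{\bar P})-H(W_{\mathcal N}\mid Y_{\bar P})\ge H(X\mid Y_{\bar Q})-H(W_{\mathcal N}\mid Y_{\bar Q}).\tag{7}$$

**Step 1: removing one term.** For $m\ge2$, let $Q$ consist of the first $m-1$ terms of $P$. Averaging (7) and using (6) gives

$$\eta_m\ge y_{m-1}-f(m-1,u_m)\ge\eta_{m-1}+\frac{\sigma\lambda}{K}(m-1).\tag{8}$$

This step is the acyclic bound [16], averaged over rotations as in [6].

**Step 2: removing the $T$ middle terms.** This step uses the locality of the senders. Let $P$ have $2m+T\le n$ terms, and let $Q=P_1\cup P_2$, where $P_1$ and $P_2$ are its first and last $m$ terms. An element of $P_2$ exceeds an element of $P_1$ by a number in $[t:q-1]$. So their cyclic distance is at least $t>T\lambda$, and no sender holds indices from both sets.

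Let $X^{(i)}$ be the messages of the senders holding an index of $P_i$. Given $Y_{\bar Q}$, the variables $X^{(1)}$ and $X^{(2)}$ are independent and the other messages are constant. Hence

$$H(X\mid Y_{\bar Q})=\sum_{i=1}^2H(X^{(i)}\mid Y_{\bar Q})\ge\sum_{i=1}^2H(X^{(i)}\mid Y_{\bar P_i})=\sum_{i=1}^2H(X\mid Y_{\bar P_i}).$$

Write $Y_{P_i}=(Y_j)_{j\in P_i}$. Since the $Y_j$ are independent and determine the library,

$$H(W_{\mathcal N}\mid Y_{\bar Q})=I(W_{\mathcal N};Y_{P_1},Y_{P_2}\mid Y_{\bar Q})\le\sum_{i=1}^2I(W_{\mathcal N};Y_{P_i}\mid Y_{\bar P_i})=\sum_{i=1}^2H(W_{\mathcal N}\mid Y_{\bar P_i}).$$

Insert these two bounds in (7), average, and use (6) with $u_m-u_{2m+T}=\lambda(m+T)$. This gives

$$\eta_{2m+T}\ge2\big(y_m-f(m,u_{2m+T})\big)\ge2\eta_m+\frac{\sigma\lambda}{K}\,2m(m+T).\tag{9}$$

**Step 3: solving the recursion.** We claim that, for $m\in\mathcal E$ with $m\le n$,

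$$\eta_m\ge\frac{\sigma\lambda}{K}\big(m(m-1)-G(m)\big).$$

For $m\le2T-1$ this follows from (8) and $G(m)=\binom m2$. For the other elements of $\mathcal E$ it follows by induction from (9), because Lemma 1 gives, with $m'=2m+T$ and $m\ge T$,

$$m'(m'-1)-G(m')=2\big(m(m-1)-G(m)\big)+2m(m+T).$$

By (6), $f(n,u_n)\ge\sigma nu_n/K$. Therefore

$$y_n=\eta_n+f(n,u_n)\ge\frac{\sigma}{K}\big(nq-\lambda G(n)\big).$$

On the other hand, only $n+T$ senders hold an index of a given $n$-progression $P$, and the other messages are functions of $Y_{\bar P}$. Averaging over the $K$ progressions gives $y_n\le(n+T)R/K$. By Lemma 1, $R\ge\sigma R^*$. ∎

## Appendix B: Proof of Lemma 2

We first state the combinatorial fact behind G1. Let $\mathcal I$ be the set of integer intervals $[a:b]$ that meet $[1:T]$ and whose *degree* $b-a$ lies in $\mathcal E$ and is at most $n$. There are $e+T$ intervals of each such degree $e$.

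A *cell* is a pair $(p,g)\in[1:T]\times\mathbb Z$, and $p$ is its *row*. The interval $[a:b]$ *covers* $(p,g)$ if $a\le p\le b$ and $a<g\le b$.

**Lemma 5:** Give each $[a:b]\in\mathcal I$ the mass $x_{b-a}$. Each interval can distribute its mass among the cells that it covers so that every cell receives at most $1$ and all rows receive the same total.

The proof is in Appendix C. By (4), the common row total is $q/\lambda$.

Call a coordinate of a generator *free* if (5) does not force it to be zero. Treat the free coordinates as indeterminates, identified only under the shift by $K$. At each of its positions, a generator with start $j$ and end $j'$ is free exactly in the coordinates of the users $k$ with

$$k\bmod q\ \in\ [j:j'-1]\bmod q.\tag{10}$$

Indeed, if $j'-j\ge q$, then (5) is empty and (10) allows every residue. Otherwise, (5) and $[j:j'-1]$ together form a complete system of residues modulo $q$.

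We use the standard fact [17] that a matrix whose nonzero entries are distinct indeterminates has full row rank if its rows can be matched to distinct columns through nonzero entries. In each matrix below the indeterminates are distinct, because its positions are distinct modulo $K$.

**1) Condition G2.** Take any set of generators starting at $j$, and let $e$ be their largest degree. Since all $x_{e'}\le1$, and by (4), the set has at most $\mu\min\{\lambda e,q\}$ members. By (10), a generator of degree $e$ has that many free coordinates in $V_j$. Hall's theorem gives a matching, so some maximal minor is a nonzero polynomial. The same argument applies to the generators ending at $j$.

**2) Condition G1.** Fix $c$. The generators meeting $\mathcal B_c$ are those with start $c+a\lambda$ and end $c+b\lambda$, where $[a:b]\in\mathcal I$. By (4) there are $Tq\mu$ of them, so their restrictions form a square matrix.

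Multiply the masses in Lemma 5 by $\lambda\mu$. This gives a flow from intervals through cells to rows, with integer supplies $\lambda\mu x_e$, cell capacities $\lambda\mu$ and row totals $q\mu$. By integrality of flows, each generator can be assigned to a cell covered by its interval, with at most $\lambda\mu$ generators per cell and exactly $q\mu$ per row.

Fix a row $p$ and a nonempty set of generators assigned to it. Their intervals all contain $p$, so their union is an interval $[a:b]$. They occupy at most $b-a$ cells, and hence number at most $\mu\min\{\lambda(b-a),q\}$. By (10), this is exactly the number of coordinates of $V_{c+p\lambda}$ that are free in at least one of them.

Hall's theorem therefore matches the generators assigned to row $p$ with the coordinates of $V_{c+p\lambda}$. Doing this for every row shows that the determinant in G1 is a nonzero polynomial.

**3) The field size.** Multiply the $K$ determinants for G1 and the $2K$ chosen minors for G2. Each factor is multilinear. An indeterminate occurs in at most $T$ of the determinants and in at most one of the minors. So the product is a nonzero polynomial of degree at most $T+1$ in each variable, and it takes a nonzero value over any field with at least $T+2$ elements. ∎

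## Appendix C: Proof of Lemma 5

It suffices to treat $x_n=1$. The general case is a convex combination of this case and the one for the preceding element of $\mathcal E$, or the empty assignment if $n=1$.

An interval $[a:b]$ has the *end cell* $(a,b)$ if $a\in[1:T]$, and the end cell $(b,a+1)$ if $b\in[1:T]$. It covers its end cells, and different intervals have different end cells.

### 1) The case $n<T$

Every interval of $\mathcal I$ has an endpoint in $[1:T]$. We use only end cells, so no cell can receive more than $1$. Each row must receive $\sum_{e=1}^n(1+e/T)$, and the total demand equals the total mass. By the fractional form of Hall's theorem, it suffices to show that any $s$ rows contain endpoints of at least $s\sum_{e=1}^n(1+e/T)$ intervals.

Each row is an endpoint of $2n$ intervals. The $i$-th smallest of the $s$ rows is within distance $n$ of at most $\min\{i-1,n\}$ smaller ones. So the number of intervals counted twice is at most

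$$\sum_{i=1}^s\min\{i-1,n\}=\sum_{e=1}^n(s-e)^+.$$

The number of intervals is therefore at least $\sum_{e=1}^n(s+\min\{s,e\})$. This is enough, since $\min\{s,e\}\ge se/T$.

### 2) The case $n\ge T$

Call the $T(T-1)$ cells with $2\le g\le T$ *inner*. The intervals of degree at most $2T-1$ are treated as follows.

- **(A)** An interval with both endpoints in $[1:T]$ gives $1/2$ to each of its two end cells. Every inner cell receives $1/2$ in this way.
- **(B)** An interval with no endpoint in $[1:T]$ covers all inner cells and spreads its mass evenly over them. There are at most $\sum_{e=T+1}^{2T-1}(e-T)=T(T-1)/2$ such intervals, so an inner cell receives at most $1/2$ more.
- **(C)** An interval with exactly one endpoint in $[1:T]$ gives its mass to its end cell, which is not inner.

Each row is an endpoint of $2\min\{n,2T-1\}$ of these intervals, and $T-1$ of them are of type (A). So (A)–(C) load all rows equally.

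The remaining degrees $e$ satisfy $e+T=2^rv_i$, where $r\ge1$, $v_i=2T+i$ and $i\in[0:T-1]$. To place them, we define matrices $\mathbf A_b$ for $b>2T$, indexed by $(i,p)\in[0:T-1]\times[1:T]$. Let $i^*=\min\{i,T-i\}$ and

$$\theta_{b,i}=\frac{T-\langle b\rangle_T}{2T}\ \mathbb 1[\,3T-i^*<b\le4T-i^*\,].$$

For $2T<b\le4T$ put

$$\mathbf A_b(i,p)=(1-\theta_{b,i})\,\mathbb 1[p=\langle b-i\rangle_T]+\theta_{b,i}\,\mathbb 1[p=\langle b+i\rangle_T].$$

For $b>4T$ put $\mathbf A_b=\mathbf A_{\lceil b/2\rceil}$.

**Proposition 2:** These matrices have the following properties.

1. Each $\mathbf A_b$ is doubly stochastic.
2. If $2T<b\le v_i$, then $\mathbf A_b(i,\cdot)$ is the unit mass at $p=b-v_i+T$.
3. If $2T<b\le w=2^rv_i$ with $r\ge0$, and $\mathbf A_b(i,p)>0$, then $p\ge b-w+T$.
4. For $w=2^rv_i$ with $r\ge1$, the function $\ell_w(p)=\sum_{b=w/2+1}^w\mathbf A_b(i,p)$ satisfies $\ell_w(p)+\ell_w(T+1-p)=w/T$.

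*Proof.* 1) The value $\theta_{b,i}$ is unchanged when $i$ is replaced by $-i$ modulo $T$. So the sums over $i$, like the sums over $p$, equal $1$.

2) Since $v_i\le3T-i^*$, we have $\theta_{b,i}=0$. Also $b-v_i+T$ lies in $[1:T]$ and is congruent to $b-i$ modulo $T$.

3) If $b\le v_i$, use 2). If $v_i<b\le4T$, then $w\ge2v_i$, and it suffices to show $p\ge u-2i$, where $u=b-3T$. This is trivial for $u\le0$, so let $u\in[1:T]$. The first possible value of $p$ is $\langle u-i\rangle_T\ge u-i$. The second has positive weight only if $u\le T-i^*$. In that case either $i^*=i$ and $\langle u+i\rangle_T=u+i$, or $2i>T$ and $u-2i<0$.

Finally, if $b>4T$, then $r\ge1$. Induction on $b$ gives $p\ge\lceil b/2\rceil-w/2+T\ge b-w+T$.

4) For $r\ge2$ we have $\ell_w=2\ell_{w/2}$, so it suffices to take $w=2v_i$. Applying $\mathbf A_b=\mathbf A_{\lceil b/2\rceil}$ to the terms with $b>4T$ gives

$$\ell_w(p)=\sum_{b=2T+1}^{4T}\mathbf A_b(i,p)+\sum_{b=2T+1}^{v_i}\mathbf A_b(i,p).$$

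By 2), the second sum is $\mathbb 1[p>T-i]$. The range $3T-i^*<b\le4T-i^*$ contains each residue modulo $T$ once. Hence the first sum is

$$2+\frac{\langle p+i\rangle_T-\langle p-i\rangle_T}{2T}=2+\frac iT-\frac12\,\mathbb 1[p>T-i]-\frac12\,\mathbb 1[p\le i].$$

Therefore

$$\ell_w(p)=\frac{v_i}{T}+\frac12\big(\mathbb 1[p>T-i]-\mathbb 1[p\le i]\big).$$

The last term changes sign under $p\mapsto T+1-p$, which proves the claim. ∎

Consider the reflection

$$[a:b]\mapsto[T+1-b:T+1-a],\qquad(p,g)\mapsto(T+1-p,\ T+2-g).$$

It preserves covering and rule (C). The intervals of degree $e=w-T$ have right endpoints $b\in[1:w]$, and the reflection sends $b$ to $w+1-b$. The last rule is the following.

- **(D)** Let $w=2^rv_i$ with $r\ge1$. An interval of degree $w-T$ with right endpoint $b>w/2$ gives mass $\mathbf A_b(i,p)$ to the cell $(p,b)$, for each $p$. The intervals with $b\le w/2$ use the reflected assignment.

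The left endpoint of such an interval is $b-w+T$. So by Proposition 2(3), only covered cells are used. By Proposition 2(4), each degree in (D) loads all rows equally. Rule (D) uses no inner cell.

It remains to bound the mass in a cell $(p,g)$ that is not inner. By reflection we may assume $g>T$. Only intervals with right endpoint $g$ contribute to it.

If $g\le2T$, only (C) contributes, and it does so through at most one interval.

Now let $g>2T$. An interval of type (C) with right endpoint $g$ has degree $v_i-T$ for some $i$ with $v_i\ge g$. By Proposition 2(2), it also distributes its mass according to $\mathbf A_g(i,\cdot)$. So every contributing interval, of type (C) or (D), corresponds to some $i$ and has degree $w-T$, where $w$ is the least number $2^rv_i\ge g$. Each $i$ thus contributes at most once, and the cell receives at most $\sum_i\mathbf A_g(i,p)=1$. ∎

## Appendix D: Proofs of Corollary 1 and Proposition 1

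*Proof of Corollary 1.* 1) On $\mathcal P$, the quantity $\frac{v+1}{2}-\frac{T(T+1)}{2v}$ lies between $0$ and $3T/2$. Taking $v=2T$ and $r=\lfloor\log_2(K/t)\rfloor$ in (3) gives

$$K-R^*\le\lambda T\log_2(K/t)+5t/2.$$

Conversely, for any $(r,v)\in\mathcal P$ put $y=K/(2^rt)$. Since $v<3T$ and $y/3-\log_2y>-1$ for all $y>0$,

$$\frac{TK}{2^rv}+\lambda rT\ge\lambda T\Big(\frac y3+\log_2\frac Kt-\log_2y\Big)\ge\lambda T\log_2\frac Kt-t.$$

The claim follows from $\lambda T=t-\lambda$.

2) Here $T=1$ forces $v=2$, and the term in (3) is $K-K/2^{r+1}-(r+1)$.

3) For large $K$ we have $q\le4T-2$. Since $\sum_{e=1}^{2T-1}(e+T)=T(4T-2)$, this gives $n\le2T-1$. So the maximum in (3) is attained with $r=0$, and

$$R^*=K-\frac12-\frac12\min_{v\in[t:3t-4]}\Big(v+\frac{(t-1)(2K-t)}{v}\Big).$$

The real minimizer $\sqrt{(t-1)(2K-t)}$ lies between $t$ and $3t-4$ for large $K$, which gives the limit. ∎

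*Proof of Proposition 1.* Give an integer entry the label $(j,h)$ if its packet lies in subfile $j$ and its user is $U_{j-h}$, where $h\in[1:q]$. Each row has one integer entry for each $h$.

Entries carrying the same integer lie in distinct subfiles, and one user retrieves all of these subfiles. So their indices can be represented within $t$ consecutive integers. Let $(j,h)$ and $(j',h')$ be two of them, with $0<j'-j\le t-1$. User $U_{j-h}$ retrieves $j'$, and user $U_{j'-h'}$ retrieves $j$. These two facts give

$$j'-j\ge q+1-h,\qquad j'-j\ge h'.$$

Three such entries with $j<j'<j''$ would give $j''-j\ge(q+1-h')+h'=q+1>t-1$, which is impossible. So each integer occurs at most twice, and $S\ge Fq/2$.

If an integer occurs twice, its second entry has $h'\le t-1$. There are only $F(t-1)$ entries of this kind, so $S\ge Fq-F(t-1)$. ∎
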